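\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pD}{\mathrm{pD}}
\newcommand{\aD}{\mathrm{aD}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits on Recovering the Radial Distribution\\ from the Polar Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polar depth of a point is the product of two factors: the probability that an observation has a larger norm, and the angular halfspace depth of the point's direction among such observations. We ask whether the first factor can be recovered from the product. For distributions on an open halfspace of $\R^d$, we prove that equality of the polar depths forces the survival functions of the norm to agree within a factor $d/2$. Under a mild nondegeneracy condition, the densities of the norm agree within a factor $d-1$. Both constants are optimal, even for absolutely continuous distributions on the positive orthant. Without any restriction on the support, the first constant becomes $(d+1)/2$. For every symmetric distribution, we describe exactly which radial distributions are compatible with its polar depth. Finally, a regularly varying polar depth always identifies the tail index. It implies regular variation of the data on a halfplane, but not on the whole plane, nor on the orthant when $d\ge3$.
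\end{abstract}

\tableofcontents

\section{Introduction}

A statistical depth, in the sense initiated by Tukey \cite{Tukey}, is meant to play in $\R^d$ the role that the distribution function plays on the line. The halfspace depth was extended to tail regions in \cite{ELL,HE}. More recently, Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin \cite{CFMS} introduced the \emph{polar depth}, which is adapted to multivariate extremes and to data lying in a halfspace. For $X\sim P$ it factorizes as
\begin{equation}\label{eq:factor}
\pD(x;P)=\PP(\|X\|\ge\|x\|)\times
\aD\Big(\frac{x}{\|x\|}\,;\ \law\Big(\frac{X}{\|X\|}\ \Big|\ \|X\|\ge\|x\|\Big)\Big),
\end{equation}
where $\aD$ is the angular halfspace depth. It is shown in \cite{CFMS} that the polar depth inherits the regular variation of $P$, and it is extrapolated there by estimating the two factors separately.

This paper goes in the opposite direction. \emph{Does the polar depth tell how large the observations are?} That is, does the left-hand side of \eqref{eq:factor}, known at every $x$, determine the distribution of $\|X\|$? Return levels and tail indices depend on this distribution, and so does any converse to the tail theorem of \cite{CFMS}. The question does not arise for the halfspace depth of a probability distribution, whose total mass is known in advance. On each sphere, however, the polar depth is the depth of a measure whose total mass is the unknown quantity.

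The answer depends on the dimension. The table gives the supremum of the ratio between two distributions that have the same polar depth everywhere.
\begin{center}
\begin{tabular}{lll}
\hline
Quantity compared & Class of distributions & Supremum\\
\hline
$\PP(\|X\|\ge t)$ & all distributions on $\R^d$ & $(d+1)/2$\\
$\PP(\|X\|\ge t)$ & on an open halfspace, or on the open orthant & $d/2$\\
density of $\|X\|$ & deepest directions have empty interior & $d-1$\\
\hline
\end{tabular}
\end{center}
Thus nothing is lost on a halfplane, which is the setting of the experiments in \cite{CFMS}, and the loss then grows linearly with $d$.

The paper is organized as follows. Section~\ref{sec:background} fixes the notation and reviews related work. The upper bounds are stated in Section~\ref{sec:bounds}. In Section~\ref{sec:set} we determine all radial distributions compatible with the polar depth of a symmetric distribution, and we show that the constants $d/2$ and $d-1$ are optimal on the orthant. Section~\ref{sec:rv} treats the converse problem for regular variation, and Section~\ref{sec:conclusion} lists what remains open. The proofs are gathered in the Appendix.

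\section{Background and Preliminaries}\label{sec:background}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $\Sp$ is the unit sphere of $\R^d$, $\Sp_+=\Sp\cap(0,\infty)^d$ and $\theta(x)=x/\|x\|$. The canonical basis is $e^1,\dots,e^d$, and $\one=(1,\dots,1)$. For $u\ne0$ we set $H_u=\{y:\ip{u}{y}\ge0\}$. An \emph{open halfspace} is the complement of some $H_u$. We shall also use the hyperplane $T=\{z\in\R^d:\sum_iz_i=0\}$ and the vectors $w^k=e^k-\one/d\in T$.

All distributions on $\R^d$ give no mass to the origin. As in \cite{CFMS}, $P_r$ is the distribution of $\|X\|$ when $X\sim P$, and
\[
P_{\theta,t}=\PP(\theta(X)\in\cdot\,,\ \|X\|\ge t),\qquad p_t=P_r[t,\infty)=P_{\theta,t}(\Sp).
\]
For measures $a$ on $(0,\infty)$ and $\Phi$ on $\Sp$, we write $a\otimes\Phi$ for the image of their product under $(t,w)\mapsto tw$. Inequalities between measures hold setwise.

\subsection{Angular and Polar Depth}

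The angular halfspace depth \cite{Small,LS,NL} of $x\neq0$ with respect to a finite measure $\Phi$ on $\Sp$, and the polar depth \cite[Definition 3.1]{CFMS}, are
\[
\aD(x;\Phi)=\inf\{\Phi(H_u):u\in\Sp,\ x\in H_u\},\qquad \pD(x;P)=\aD(x;P_{\theta,\|x\|}).
\]
Two elementary facts will be used repeatedly. First, $\Phi(\partial H_u)=0$ for almost every $u$, by Fubini's theorem. Second, if a linear combination of $u_1,\dots,u_k\in\Sp$ with positive coefficients vanishes, then
\begin{equation}\label{eq:cover}
1\le\#\{i:y\in H_{u_i}\}\le k-1\qquad\text{for all }y\notin\textstyle\bigcup_i\partial H_{u_i}.
\end{equation}

\subsection{Regular Variation}

The distribution $P$ is regularly varying with index $\alpha>0$ if $b(t)P_{\theta,t}$ converges weakly to a nonzero finite measure as $t\to\infty$, for some regularly varying function $b$ of index $\alpha$. Equivalently, $b(t)P(t\,\cdot)$ converges to a homogeneous limit measure $\nu$; see \cite[Chapter 6]{Resnick}. When $b(t)=t^\alpha$, Theorem 4.1 of \cite{CFMS} states under a smoothness condition that
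\begin{equation}\label{eq:tail}
t^\alpha\,\pD(tx;P)\longrightarrow\pD(x;\nu),\qquad\text{uniformly in $x$ away from the origin.}
\end{equation}

\subsection{Reconstruction from Depth - Related Works}

The halfspace depth determines finitely supported distributions \cite{SR,Koshevoy} and distributions with sufficiently regular contours \cite{KZ,NSW}. Nagy \cite{Nagy21} showed that it does not determine all distributions.

The work closest to ours is an example of Nagy \cite{Nagy20}, taken up by Laketa and Nagy \cite[Example 2]{LNpartial}. It exhibits two measures on $\R^m$, built from the Cauchy distribution, with the same halfspace depth and with total masses $1$ and $(m+1)/(2m)$. Their supports are unbounded, and the ratio of their masses is below $2$ in every dimension. In the other direction, Rado's centerpoint theorem \cite{Rado} bounds any such ratio by $m+1$. We know of no better bound on either side. By gnomonic projection, with $m=d-1$, our results show that the exact value is $(m+1)/2$, and that it is approached by compactly supported densities. We are not aware of any earlier study of the reconstruction problem for the polar depth.

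Section~\ref{sec:rv} is a counterpart for depth of the Cram\'er--Wold problem for regular variation \cite{BDM,HL,BL}, in which the probabilities of all remote halfspaces are given.

\section{Radial Information in the Polar Depth}\label{sec:bounds}

\subsection{Two-Sided Bounds on the Radial Survival Function}

The largest depth on a sphere only locates $p_t$ within a factor $d+1$. To do better, one has to look at several linearly independent directions.

\begin{definition}[Successive maxima]
For a bounded function $g:\Sp\to[0,\infty)$ and $1\le j\le d$, let
\[
\delta_j(g)=\sup\Big\{\min_{i\le j}g(x_i):\ x_1,\dots,x_j\in\Sp\text{ linearly independent}\Big\},
\]
and let $\delta_{d+1}(g)=\inf g$.
\end{definition}

We have $\delta_1\ge\dots\ge\delta_{d+1}$, and each $\delta_j$ is $1$-Lipschitz for the uniform norm.

\begin{proposition}[Mass and successive maxima]\label{prop:mass}
Let $\Phi$ be a finite measure on $\Sp$ and let $\delta_j=\delta_j(\aD(\cdot\,;\Phi))$. Then
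\begin{equation}\label{eq:mass}
\delta_1+\delta_2\ \le\ \Phi(\Sp)\ \le\ \delta_1+\dots+\delta_{d+1}.
\end{equation}
If $\Phi$ is concentrated on an open halfspace, then $\delta_{d+1}=0$.
\end{proposition}

With $\Phi=P_{\theta,t}$, this encloses $p_t$ between two quantities that depend only on the polar depth on the sphere of radius $t$.

\begin{remark}[Link with discrete geometry]
For a counting measure on an open hemisphere, the upper bound in \eqref{eq:mass} is equivalent to the weak form of Kalai's cascade conjecture, in which depth regions replace sets of Tverberg points. See \cite{Kalai,BK,Soberon} for that conjecture. We claim no priority for this case. We need arbitrary measures on the whole sphere, so a full proof is given.
\end{remark}

\subsection{Distributions with the Same Polar Depth}

\begin{theorem}[Comparison of radial distributions]\label{thm:compare}
Let $P$ and $Q$ have the same polar depth on $\R^d\setminus\{0\}$. Set $N=d$ if each of them is concentrated on an open halfspace, and $N=d+1$ otherwise.
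\begin{enumerate}[label=(\roman*)]
\item For all $t>0$, $\ Q_r[t,\infty)\le\frac N2\,P_r[t,\infty)$.
\item We have $Q_r\le N P_r$. In particular, $P_r$ and $Q_r$ have the same null sets.
\item Suppose that $P$ and $Q$ have Lebesgue densities and that, for $P_r$-almost every $t$, the maximizers of $w\mapsto\pD(tw;P)$ form a set with empty interior in $\Sp$. Then $Q_r\le(d-1)P_r$.
\end{enumerate}
\end{theorem}

The condition on the maximizers holds, for instance, when the density of $P$ is positive on an open orthant or halfspace and vanishes elsewhere \cite[Corollary 7]{LNray}. Assertion (i) uses one sphere at a time. Assertion (iii) is obtained by differentiating the depth with respect to the radius along halfspaces that are minimal for both distributions.

The next example shows that the constant $d/2$ is attained. It modifies the Cauchy example of \cite{Nagy20}, with the rays of a simplex in place of the coordinate axes.

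\begin{example}[Equality on a halfspace]\label{ex:cauchy}
Identify $z\in T$ with the direction $\theta(\one+z)$. Then $T$ is an open hemisphere, and the nontrivial traces of the sets $H_u$ are the affine halfspaces $\{z:\ip uz\ge c\}$ with $u\in T\setminus\{0\}$. With $\xi_1,\dots,\xi_d$ independent standard Cauchy variables, let
\[
\Phi_0=\law\Big(\sum_k\xi_kw^k\Big),\qquad\Phi_1=\frac12\sum_k\law\big(2|\xi_1|w^k\big).
\]
These measures have masses $1$ and $d/2$. If $c\le0$, both give mass at least $1/2$ to the halfspace, with equality for $u=w^1$ and $c=0$. If $c>0$, they give it the masses
\[
\frac1\pi\arctan\frac{\|u\|_1}{c}\ \le\ \frac1\pi\sum_k\arctan\frac{2u_k^+}{c}
\]
respectively, with equality when $u=e^i-e^j$. The ratio $\ip uz/\|u\|_1$ is maximized by a vector of this form. So at every $z$ the two measures have the same depth and a common minimizing halfspace. Outside the hemisphere both depths vanish. Hence the depth of $a\Phi_0+b\Phi_1$, for $a,b\ge0$, depends only on $a+b$.

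Now split a continuous distribution on $(0,\infty)$ at a median $t_0$ into a lower half $\lambda_-$ and an upper half $\lambda_+$. The distributions
\[
P\propto\lambda_-\otimes\Phi_1+\lambda_+\otimes\Phi_0,\qquad Q\propto\lambda_-\otimes\Phi_0+\lambda_+\otimes\Phi_1
\]
have the same normalizing constant and the same polar depth, while $Q_r[t,\infty)=\frac d2P_r[t,\infty)$ for all $t\ge t_0$.
\end{example}

\section{The Set of Compatible Radial Distributions}\label{sec:set}

For an integer $N\ge3$ and a distribution $\lambda$ on $(0,\infty)$, let $\mathcal R_N(\lambda)$ be the set of distributions $\rho$ on $(0,\infty)$ such that
\begin{equation}\label{eq:RN}
\frac{N}{2(N-1)}\,\lambda\ \le\ \rho\ \le\ \frac N2\,\lambda
\qquad\text{and}\qquad\rho[t,\infty)\ge\lambda[t,\infty)\ \text{ for all }t>0.
\end{equation}
It contains $\lambda$. When $\lambda$ is continuous, it also contains the distributions $\rho_s$, $0<s\le1$, defined by
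\begin{equation}\label{eq:rhos}
\frac{d\rho_s}{d\lambda}(t)=
\begin{cases}
N/2&\text{if }\lambda[t,\infty)\le s/N,\\
N/(2(N-1))&\text{if }s/N<\lambda[t,\infty)\le s,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
Far from the origin, the survival function of $\rho_1$ is $N/2$ times that of $\lambda$. Moreover, $d\rho_1/d\rho_{1/N}=N-1$ on a set of positive $\lambda$-measure.

\subsection{Symmetric Distributions}

\begin{theorem}[Exact description]\label{thm:sym}
Let $P$ be invariant under $x\mapsto-x$. A distribution $\rho$ on $(0,\infty)$ is the radial distribution of some $Q$ with the same polar depth as $P$ if and only if $\rho\in\mathcal R_{d+1}(P_r)$. If $P_r$ has a Lebesgue density, then $Q$ can be chosen to have one.
\end{theorem}

\begin{example}[Normal and Cauchy distributions]
Let $P$ be the spherical normal or Cauchy distribution, whose polar depths are computed in \cite[Examples 3.1 and 3.2]{CFMS}. Let $t_0$ satisfy $p_{t_0}=1/(d+1)$. Taking $\rho=\rho_1$ gives an absolutely continuous distribution with exactly the same polar depth, under which half of the observations lie beyond $t_0$. Every radius $t\ge t_0$ is exceeded $(d+1)/2$ times as often as under $P$. So Theorem~\ref{thm:compare}(i) is also sharp for $N=d+1$.
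\end{example}

\subsection{Distributions on the Positive Orthant}

The polar depth is mainly intended for one-sided data, and in extreme value analysis all coordinates are usually positive. Example~\ref{ex:cauchy} uses a whole hemisphere and a singular measure, so one could hope for better constants for densities on the orthant. In fact the orthant of $\R^d$ reproduces, up to an arbitrarily small error, all the ambiguity that Theorem~\ref{thm:sym} finds in $\R^{d-1}$.

\begin{theorem}[Optimality on the orthant]\label{thm:orthant}
Let $d\ge3$, let $0<\varepsilon\le1/2$, and let $\lambda$ be an absolutely continuous distribution on $(0,\infty)$. There are absolutely continuous distributions $Q^\rho$ on $(0,\infty)^d$, indexed by $\rho\in\mathcal R_d(\lambda)$, which all have the same polar depth and satisfy
\[
Q^\rho_r=(1-\varepsilon)\rho+\varepsilon\lambda .
\]
Whenever $\lambda[t,\infty)>0$, the diagonal is their only deepest direction at radius $t$. Under $Q^\lambda$, the norm and the direction are independent.
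\end{theorem}

Comparing $Q^{\rho_1}$ with $Q^\lambda$ and with $Q^{\rho_{1/d}}$, and letting $\varepsilon\to0$, we see that neither $d/2$ nor $d-1$ can be lowered in Theorem~\ref{thm:compare}, even within this class.

The construction has two steps. The example behind Theorem~\ref{thm:sym}, taken in dimension $d-1$, is first placed in a small cap of $\Sp_+$ around the diagonal. Its distances to the center of the cap are spread over many orders of magnitude, so that every halfspace acts almost like one passing through that center. This makes the depths approximately equal. A common measure of small mass is then added. Near the diagonal it forces the minimizing halfspaces to have the form $\{y_i\ge c\,y_{i+1}\}$, and on these halfspaces the masses can be matched exactly.

\section{Consequences for Regular Variation}\label{sec:rv}

We say that the polar depth of $P$ is \emph{regularly varying} with index $\alpha>0$ if
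\begin{equation}\label{eq:rvdepth}
\sup_{w\in\Sp}\big|b(t)\,\pD(tw;P)-g(w)\big|\xrightarrow[t\to\infty]{}0
\end{equation}
for a regularly varying function $b$ of index $\alpha$ and a bounded function $g\not\equiv0$. This is the behavior described by \eqref{eq:tail}.

\begin{theorem}[The converse problem]\label{thm:rv}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:rvdepth} holds, then
\[
0<\delta_1(g)+\delta_2(g)\le\liminf_{t\to\infty}b(t)p_t\le\limsup_{t\to\infty}b(t)p_t\le\sum_{j=1}^{d+1}\delta_j(g).
\]
In particular, $\log p_t/\log t\to-\alpha$. The ratio of the upper limit to the lower limit is at most $(d+1)/2$, and at most $d/2$ if $P$ is concentrated on an open halfspace.
\item If $d=2$ and $P$ is concentrated on an open halfplane, then \eqref{eq:rvdepth} implies that $P$ is regularly varying.
\item Let $\lambda$ be the Pareto distribution with $\lambda[t,\infty)=t^{-\alpha}$ for $t\ge1$. For every $d\ge2$, there is an absolutely continuous $P$ that has the same polar depth as a product distribution $\lambda\otimes\Phi$ and satisfies
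\[
\liminf_{t\to\infty}t^\alpha p_t=1,\qquad\limsup_{t\to\infty}t^\alpha p_t=\frac{d+1}2 .
\]
For $d\ge3$ and $0<\varepsilon\le1/2$, there is such a $P$ on $(0,\infty)^d$, with the upper limit replaced by $(1-\varepsilon)d/2+\varepsilon$. None of these distributions is regularly varying.
\end{enumerate}
\end{theorem}

For the distributions in (iii), the two sides of \eqref{eq:tail} are equal as soon as $t\|x\|\ge1$, where $\nu$ is the limit measure of $\lambda\otimes\Phi$. Hence, outside the halfplane case, even an exactly homogeneous polar depth does not certify regular variation.

\section{Conclusion}\label{sec:conclusion}

The polar depth determines the null sets of the radial distribution, its tail index, and which of its moments are finite. It determines radial exceedance probabilities only up to a factor $d/2$ for one-sided data, and $(d+1)/2$ in general.

Two questions are not settled here. Without the assumptions of Theorem~\ref{thm:compare}(iii), we only know that the best constant in assertion (ii) lies between $N-1$ and $N$. Also, the marginal standardization of \cite[Section 5]{CFMS} imposes $d$ linear constraints on the limiting angular measure, and we do not know the optimal constants under these constraints.

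\appendix

\section{Proofs and Intermediate Results}

\subsection{Proofs of Results from Section~\ref{sec:bounds}}

\subsubsection{Proof of Proposition~\ref{prop:mass}}

Write $D=\aD(\cdot\,;\Phi)$. The last assertion holds because $\delta_{d+1}=\inf_u\Phi(H_u)$.

\medskip\noindent\textbf{Lower bound.}
If $x,y$ are linearly independent, the vectors $u$ with $\ip ux>0>\ip uy$ form a nonempty open set. Choose one with $\Phi(\partial H_u)=0$. Then
\[
D(x)+D(y)\le\Phi(H_u)+\Phi(H_{-u})=\Phi(\Sp).
\]
Take $x$ with $D(x)$ close to $\delta_1$. Any linearly independent pair that nearly attains $\delta_2$ contains a point $y$ independent of $x$. The bound follows.

\medskip\noindent\textbf{Upper bound.}
Halfspaces form a Glivenko--Cantelli class, so $\Phi$ can be approximated uniformly over halfspaces by finitely supported measures of the same mass. Since the $\delta_j$ are Lipschitz, we may assume that $\Phi$ has finite support. All infima are then attained. For $j\le d$, let
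\[
U_j=\big\{u\in\R^d:\Phi\{y:\ip uy>0\}\le\delta_j\big\}.
\]
This set is the union of the polyhedral cones $\{u:\ip uy\le0\ \forall y\in\operatorname{supp}\Phi\setminus A\}$ over the sets $A\subset\operatorname{supp}\Phi$ with $\Phi(A)\le\delta_j$. Its convex hull $C_j$ is therefore a polyhedral cone, and in particular it is closed. Consider the subspaces $L_j=C_j\cap(-C_j)$, which decrease with $j$, and set $L_{d+1}=\{0\}$.

We claim that $\operatorname{codim}L_j\le j-1$. If $D(x)\le\delta_j$, there is $u\in\Sp$ with $\ip ux\ge0$ and $\Phi(H_u)\le\delta_j$. For small $s>0$, the vector $u+sx$ lies in $U_j$ and has positive inner product with $x$. Thus every nonzero point of the polar cone $C_j^\circ=\{x:\ip ux\le0\ \forall u\in C_j\}$ has depth greater than $\delta_j$. By the definition of $\delta_j$, the cone $C_j^\circ$ spans a space of dimension at most $j-1$. As $C_j=C_j^{\circ\circ}$ contains the orthogonal complement of that space, the claim follows.

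Every $z\in L_j$ is a sum of elements of $U_j$. Each term lies in $L_j$, because its opposite is the sum of $-z$ and the other terms. Put $n_j=\dim L_j-\dim L_{j+1}$. By Carath\'eodory's theorem for cones in $L_j/L_{j+1}$, every $z\in L_j$ is the sum of at most $n_j$ elements of $U_j$ and one element of $L_{j+1}$.

Choose $u_0$ with $\Phi(H_{u_0})=\delta_{d+1}$. Starting from $-u_0\in L_1=\R^d$ and iterating, we write $-u_0$ as a sum with at most $n_j$ terms from $U_j$, for $j=1,\dots,d$. A point $y\notin H_{u_0}$ has positive inner product with at least one term. Hence
\[
\Phi(\Sp)\le\delta_{d+1}+\sum_{j\le d}n_j\delta_j .
\]
Finally, $n_1+\dots+n_j=\operatorname{codim}L_{j+1}\le j$ for all $j\le d$, and the $\delta_j$ are nonnegative and nonincreasing. Summation by parts gives $\sum_{j\le d}n_j\delta_j\le\sum_{j\le d}\delta_j$. \qed

\subsubsection{Proof of Theorem~\ref{thm:compare}}

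\noindent\textbf{Proof of (i).}
The depths of $P_{\theta,t}$ and $Q_{\theta,t}$ have the same successive maxima. By Proposition~\ref{prop:mass},
\[
Q_r[t,\infty)\le\delta_1+(N-1)\delta_2\le\tfrac N2(\delta_1+\delta_2)\le\tfrac N2P_r[t,\infty).
\]

\noindent\textbf{Proof of (ii).}
Let $0<s<t$ and $\Psi=Q_{\theta,s}-Q_{\theta,t}$. The infimum of a sum is at least the sum of the infima. So, for all $w\in\Sp$,
\[
\aD(w;\Psi)\le\pD(sw;Q)-\pD(tw;Q)=\pD(sw;P)-\pD(tw;P)\le P_r[s,t).
\]
Proposition~\ref{prop:mass} applied to $\Psi$ yields $Q_r[s,t)\le NP_r[s,t)$. This inequality extends from intervals to Borel sets.

\medskip\noindent\textbf{Proof of (iii).}
Write $P_{\theta,t}=\int_t^\infty\varphi_s\,ds$ and $Q_{\theta,t}=\int_t^\infty\psi_s\,ds$, where $\varphi_s,\psi_s\in L^1(\Sp)$ are viewed as measures. The radial densities are $\varphi_t(\Sp)$ and $\psi_t(\Sp)$. An indefinite Bochner integral is differentiable in norm almost everywhere, with the integrand as its derivative \cite[Chapter II]{DU}. Fix $t$ at which this holds for both integrals and at which the set of maximizers has empty interior. In view of (ii), it suffices to prove that $\psi_t(\Sp)\le(d-1)\varphi_t(\Sp)$.

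All halfspace masses below are continuous in the normal vector. Hence $D=\aD(\cdot\,;P_{\theta,t})=\aD(\cdot\,;Q_{\theta,t})$ is continuous, its infima are attained, and the set
\[
Z=\{u\in\Sp:\varphi_t(H_u)=\psi_t(H_u)\}
\]
is compact. The function $D$ is not constant. For $\min D<c<\max D$, the set
\[
O_c=\{x\ne0:D(x)>c\}=\bigcap\{\R^d\setminus H_u:P_{\theta,t}(H_u)\le c\}
\]
is a nonempty open convex cone.

Let $w\in\Sp$ be a boundary point of $O_c$ with a unique outer unit normal $u$. We show that $u\in Z$. We have $D(w)=c$. A minimizing halfspace at $w$, for either measure, has mass $c$ and so misses $O_c$. It is therefore $H_u$, an observation that also underlies \cite{KZ}. We now use Danskin's argument \cite{Danskin}. As $h\downarrow0$,
\[
P_{\theta,t-h}(H_v)=P_{\theta,t}(H_v)+h\,\varphi_t(H_v)+o(h)\quad\text{uniformly in }v\in\Sp .
\]
By compactness and uniqueness, the minimizers of the left-hand side subject to $w\in H_v$ tend to $u$. Thus
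\[
\pD((t-h)w;P)=c+h\,\varphi_t(H_u)+o(h).
\]
The same expansion holds for $Q$ with $\psi_t$ in place of $\varphi_t$, so $u\in Z$.

We conclude with a covering argument in the spirit of the ray basis theorem \cite{RR,LNray}. Let $x^*$ maximize $D$ and let $Z^*=\{u\in Z:\ip u{x^*}\le0\}$. Since $x^*\in O_c$, the compact set $Z^*$ contains all the normals just considered. A closed convex set with nonempty interior is the intersection of its supporting halfspaces at those boundary points where the support is unique \cite[Theorem 18.8]{Rock}. Consequently,
\[
\{x:\ip ux\le0\ \ \forall u\in Z^*\}\subset\bigcap_c\overline{O_c}\subset\{D=\max D\}\cup\{0\}.
\]
The last set has empty interior. If $0$ were not in the convex hull of $Z^*$, strict separation would give an interior point of the first set. So some combination of vectors of $Z^*$ with positive coefficients vanishes. Taking the inner product with $x^*$ shows that these vectors are all orthogonal to $x^*$. By Carath\'eodory's theorem in dimension $d-1$, we may keep only $k\le d$ of them, say $u_1,\dots,u_k$. By \eqref{eq:cover},
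\[
\psi_t(\Sp)\le\sum_{i\le k}\psi_t(H_{u_i})=\sum_{i\le k}\varphi_t(H_{u_i})\le(d-1)\varphi_t(\Sp).
\]
This completes the proof. \qed

\subsection{Proofs of Results from Section~\ref{sec:set}}

Both existence statements rest on the same device. For $N\ge3$, call $(\chi,\sigma^+,\sigma^-)$ an \emph{$N$-triple} if these are finite absolutely continuous measures on $\Sp$, if $\sigma^\pm(\Sp)=N$, and if the function
\[
g=\aD\big(\,\cdot\,;\ \chi+(1-(N-1)b)\,\sigma^++b\,\sigma^-\big)
\]
is the same for all $b\in[0,1/N]$.

\begin{lemma}[From triples to distributions]\label{lem:triple}
Let $(\chi,\sigma^+,\sigma^-)$ be an $N$-triple with $\chi(\Sp)=2\varepsilon/(1-\varepsilon)$, where $0\le\varepsilon<1$. For $\rho\in\mathcal R_N(\lambda)$, set
\[
m^+=\frac{1}{N-2}\Big(\frac{N-1}{N}\rho-\frac\lambda2\Big),\qquad
m^-=\frac1{N-2}\Big(\frac\lambda2-\frac\rho N\Big),
\]
\[
Q^\rho=(1-\varepsilon)\big(\tfrac12\lambda\otimes\chi+m^+\otimes\sigma^++m^-\otimes\sigma^-\big).
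\]
Then $Q^\rho$ is a distribution, $Q^\rho_r=(1-\varepsilon)\rho+\varepsilon\lambda$, and
\[
\pD(tw;Q^\rho)=\tfrac12(1-\varepsilon)\,\lambda[t,\infty)\,g(w),\qquad t>0,\ w\in\Sp .
\]
The distribution $Q^\rho$ is absolutely continuous if $\lambda$ is, and $Q^\lambda$ has the form $\lambda\otimes\Phi$.
\end{lemma}

\begin{proof}
The measures $m^\pm$ are nonnegative by \eqref{eq:RN}. They satisfy
\[
N(m^++m^-)=\rho,\qquad m^++(N-1)m^-=\frac\lambda2,\qquad m^+-m^-=\frac{\rho-\lambda}{N-2}.
\]
The first identity gives the radial distribution. Let $h=\lambda[t,\infty)/2$. If $h=0$, then $Q^\rho_{\theta,t}=0$. Otherwise put $b=m^-[t,\infty)/h$. The second identity gives
\[
Q^\rho_{\theta,t}=(1-\varepsilon)h\,\big(\chi+(1-(N-1)b)\sigma^++b\sigma^-\big).
\]
The third identity and \eqref{eq:RN} give $1-(N-1)b\ge b$, that is, $b\le1/N$. The formula for the depth follows. Lastly, $m^\pm\le\lambda$, and $m^\pm=\lambda/(2N)$ when $\rho=\lambda$.
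\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sym}}

By symmetry, $P_{\theta,t}(H_u)\ge p_t/2$ for all $u$, with equality for almost all $u$. Thus $\pD(tw;P)=p_t/2$ for all $w\in\Sp$.

\medskip\noindent\textbf{Sufficiency.}
Let $v_0,\dots,v_d\in\Sp$ be the vertices of a regular simplex. Then $\ip{v_j}{v_k}=-1/d$ for $j\ne k$, and $\max_k\ip u{v_k}\ge1/d$ for every $u\in\Sp$. Let $\sigma^+$ be the sum of the uniform distributions on the caps $\{w\in\Sp:\|w-v_k\|\le1/(2d)\}$.

Every $H_u$ contains at least one cap. Each $H_{v_k}$ contains one cap and misses the others, and these halfspaces cover $\Sp$. Hence $\aD(\cdot\,;\sigma^+)\equiv1$. Let $\sigma^-$ be the image of $\sigma^+$ under $w\mapsto-w$, so that $\sigma^+(H_u)+\sigma^-(H_u)=d+1$ for all $u$. For $a\ge b\ge0$, the depth of $a\sigma^++b\sigma^-$ is then identically $(a-b)+(d+1)b=a+db$. So $(0,\sigma^+,\sigma^-)$ is a $(d+1)$-triple with $g\equiv1$. Apply Lemma~\ref{lem:triple} with $\varepsilon=0$ and $\lambda=P_r$.

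\medskip\noindent\textbf{Necessity.}
Let $Q$ have the same polar depth as $P$. The lower bound in \eqref{eq:mass} gives $Q_r[t,\infty)\ge p_t$.

For $t,\eta>0$, let $V_t$ be the set of $u\in\Sp$ with $Q_{\theta,t}(H_u)<p_t/2+\eta$ and $Q(\partial H_u)=0$. The first condition defines an open set, by upper semicontinuity, and the second holds almost everywhere. By the definition of the depth and a small perturbation, every $x\ne0$ satisfies $\ip ux>0$ for some $u\in V_t$. By separation, $0$ lies in the convex hull of $V_t$. Carath\'eodory's theorem provides $u_1,\dots,u_k\in V_t$, with $2\le k\le d+1$, for which \eqref{eq:cover} holds.

Let $0<s<t$, $\Psi=Q_{\theta,s}-Q_{\theta,t}$ and $\Delta=P_r[s,t)/2$. Vectors taken from $V_s$ satisfy $\Psi(H_{u_i})\le\Delta+\eta$, so $\Psi(\Sp)\le(d+1)(\Delta+\eta)$. Vectors taken from $V_t$ satisfy $\Psi(H_{u_i})\ge\Delta-\eta$, so $(k-1)\Psi(\Sp)\ge k(\Delta-\eta)$. Letting $\eta\to0$ gives
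\[
\frac{d+1}{2d}P_r[s,t)\le Q_r[s,t)\le\frac{d+1}2P_r[s,t).
\]
Hence $Q_r\in\mathcal R_{d+1}(P_r)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:orthant}}

The theorem follows from Lemma~\ref{lem:triple} and the next proposition, applied with $5d\zeta=2\varepsilon/(1-\varepsilon)$.

\begin{proposition}[A triple on the orthant]\label{prop:triple}
Let $d\ge3$ and $0<\zeta<1$. There is a $d$-triple concentrated on $\Sp_+$, with $\chi(\Sp)=5d\zeta$, whose depth function $g$ is maximal only at $\theta(\one)$.
\end{proposition}

In the proof, indices are taken modulo $d$, and a measure on $(0,\infty)^d$ is identified with its image under $\theta$. For such a measure and $x\in(0,\infty)^d$, the infimum defining the depth at $x$ can be restricted to vectors $u$ with $\ip ux=0$. Indeed, subtracting a positive multiple of $\one$ from $u$ shrinks the trace of $H_u$ on the orthant, and $H_\one$ has full mass.

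For an index $i$ and a vector $v=(v_k)_{k\ne i,i+1}$, let $H_i(x,v)$ be the halfspace whose trace on the orthant is
\[
\Big\{y:\ \frac{y_i}{y_{i+1}}-\frac{x_i}{x_{i+1}}+\sum_{k\ne i,i+1}v_k\Big(\frac{y_k}{y_{i+1}}-\frac{x_k}{x_{i+1}}\Big)\ge0\Big\}.
\]
If $\ip ux=0$ and $u_i>0$, then $H_u=H_i(x,v)$ with $v_k=u_k/u_i$.

\medskip\noindent\textbf{Intermediate result.}
The following measure penalizes every departure from the halfspaces $H_i(x,0)$.

\begin{lemma}[Forcing the minimizing halfspaces]\label{lem:force}
For every sufficiently small $\omega>0$, there are an absolutely continuous measure $\chi_0$ on $\Sp_+$ of mass $5d$ and a neighborhood $\mathcal V$ of $\one$ such that the following holds for all $x\in\mathcal V$.
\begin{enumerate}[label=(\alph*)]
\item For all $i$, $\ \chi_0(H_i(x,0))=\dfrac{11}2-\dfrac{x_i/x_{i+1}-1}{2\omega}$.
\item If $u\in\Sp$ and $\ip ux=0$, then either $\chi_0(H_u)\ge6$, or $H_u=H_i(x,v)$ for some $i,v$ with
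\[
\chi_0(H_i(x,v))\ge\chi_0(H_i(x,0))+\frac{\|v\|_1}{2d\omega}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define points $p^k$ and $q^k$ by
\[
p^k_{k+l}=l\quad(1\le l\le d),\qquad q^k_k=q^k_{k+1}=1,\qquad q^k_{k+1+l}=l/d\quad(1\le l\le d-2).
\]
Let $U$, $S$, $V_1,\dots,V_{d-1}$ be independent, with $U$ uniform on $[-1,1]^d$, $S$ uniform on $(0,1)$ and each $V_l$ uniform on $[1,2]$. Consider three families of distributions:
\begin{itemize}
\item $\gamma_k$ is the law of $p^k+\omega U$;
\item $\beta_k$ is the law of the vector with coordinates $y_{k+1}=1$ and $y_j=q^k_j+\omega U_j$ for $j\ne k+1$;
\item $\kappa_k$ is the law of $e^k+\omega SY^k$, where $Y^k_k=0$ and $Y^k_{k+l}=4^{l-d}V_l$ for $1\le l\le d-1$.
\end{itemize}
Note that $\|Y^k\|_1\le1$, and that $Y^k_{i+1}\ge2Y^k_i>0$ when $k\ne i,i+1$. For $\omega<1/d$, all these distributions are absolutely continuous on $\Sp_+$. Put
\[
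\chi_0=\sum_k(3\kappa_k+\beta_k+\gamma_k).
\]

\emph{Proof of (a).} The form $y_i-y_{i+1}$ is positive at $e^i$, $p^i$ and $q^{i-1}$. It is negative at $e^{i+1}$, at $p^k$ for $k\ne i$, and at $q^k$ for $k\ne i-1,i$. For $k\neq i,i+1$, the measure $\kappa_k$ is concentrated on $\{y_{i+1}\ge2y_i>0\}$. So for small $\omega$ and $|x_i/x_{i+1}-1|\le\omega$, the components other than $\beta_i$ give total mass $3+1+1$ to $H_i(x,0)$. The remaining component gives $\PP(1+\omega U_i\ge x_i/x_{i+1})$. This proves (a).

\emph{Proof of (b) near the vectors $e^i-e^{i+1}$.} Fix $\tau>0$, depending only on $d$, with the following property. For $\|v\|_1<\tau$, small $\omega$ and $x$ near $\one$, the halfspace $H=H_i(x,v)$ contains the supports of $\kappa_i$, $\gamma_i$ and $\beta_{i-1}$, and its normal vector with $i$th coordinate $1$ has all coordinates in $[-2,2]$. For such a halfspace,
\[
\chi_0(H)\ge5+\beta_i(H)+3\sum_{k\ne i,i+1}\kappa_k(H).
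\]
Let $v_+=\sum_kv_k^+$ and $v_-=\sum_kv_k^-$. On the support of $\beta_i$ we have $y_{i+1}=1$ and $x_k/x_{i+1}-y_k\in[1/d,2]$ for $k\ne i,i+1$, because $q^i_k\le1-2/d$. Therefore
\[
\beta_i(H)\ge\min\Big\{1,\ \beta_i(H_i(x,0))+\frac{v_-/d-2v_+}{2\omega}\Big\}.
\]
For $k\ne i,i+1$, the point $e^k+\omega SY^k$ belongs to $H$ as soon as $v_k\ge2\omega S$. Therefore
\[
\sum_{k\ne i,i+1}\kappa_k(H)\ge\min\Big\{1,\ \frac{v_+}{2\omega}\Big\}.
\]
If one of the two minima equals $1$, then $\chi_0(H)\ge6$. Otherwise,
\[
\chi_0(H)-\chi_0(H_i(x,0))\ge\frac{v_-/d+v_+}{2\omega}\ge\frac{\|v\|_1}{2d\omega}.
\]
This proves (b) for $u$ in the open set $\mathcal O=\bigcup_i\{u:\sum_{k\ne i,i+1}|u_k|<\tau u_i\}$.

\emph{Proof of (b) elsewhere.} Give weight $3$ to each $e^k$ and weight $1$ to each $p^k$ and $q^k$. We claim that if $u\in\Sp\setminus\mathcal O$ and $\ip u\one=0$, then the interior of $H_u$ carries weight at least $6$. This is clear if $u$ has two positive coordinates. Otherwise $u$ is a positive multiple of $e^i-c$, where $c$ is a probability vector with $c_i=0$. Since $u\notin\mathcal O$, we have $c\ne e^{i+1}$. The interior of $H_u$ then contains $e^i$, $p^i$ and $q^i$. It also contains $q^{i-1}$ if $c\ne e^{i-1}$, and $p^{i+1}$ if $c=e^{i-1}$. The claim follows.

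Now let $\omega_n\to0$ and $x^n\to\one$, and let $u^n\in\Sp\setminus\mathcal O$ be orthogonal to $x^n$. Along a subsequence, $u^n$ converges to a vector covered by the claim. The components of $\chi_0$ shrink to the weighted points as $\omega\to0$, so $H_{u^n}$ eventually has mass at least $6$ along this subsequence. Hence the first alternative of (b) holds for all $u\in\Sp\setminus\mathcal O$ orthogonal to $x$, once $\omega$ and $\|x-\one\|$ are small enough.
\end{proof}

\noindent\textbf{Main argument.} We now prove Proposition~\ref{prop:triple}. Three parameters $\ell$, $\omega$ and $\eta$ will be chosen in this order, independently of $b\in[0,1/d]$. Write $a=1-(d-1)b$, so that $a\ge b$.

\medskip\noindent\emph{Step 1: two measures on $T$.}
Let $W^k$ be uniform on the ball of $T$ with center $w^k$ and radius $1/(2d)$. Then $W^k_k\in[1/2,1]$, and $-W^k_j\in[1/(2d),1/2]$ for $j\ne k$. Every $z\in T$ satisfies $\max_iz_i\ge\|z\|/d$. So for every unit vector $u\in T$, there is a $k$ with $\ip u{W^k}\ge1/(2d)$ almost surely.

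Let $A$, $B$, $R$ be independent of each other and of the $W^k$, where $A$ has the law of $W^1_1$, $B$ has the law of $-W^1_2$, and $\log R$ is uniform on $[0,\ell]$ with $\ell\ge1$. Set
\[
\mu^+=\sum_k\law(RB\,W^k),\qquad\mu^-=\sum_k\law(-RA\,W^k),\qquad\mu=a\mu^++b\mu^-.
\]
The measures $\mu^\pm$ are absolutely continuous, have mass $d$, and are concentrated on the compact simplex $K=\{t\in T:\max_it_i\le e^\ell\}$.

Let $G(s)=\PP(RAB\ge s)$ for $s\ge0$. Only the term $k=i$ contributes to $\mu^+\{t_i\ge s\}$, and only the $d-1$ terms $k\ne i$ contribute to $\mu^-\{t_i\ge s\}$. Each contribution equals $G(s)$. Thus, whatever the value of $b$,
\begin{equation}\label{eq:marg}
\mu\{t:t_i\ge s\}=G(s)\qquad\text{for all $i$ and all }s\ge0.
\end{equation}
Moreover, the image of $\mu$ under $t\mapsto t_i$ has a density bounded by $4d^3$. Indeed, $\mu(T)\le d$, the density of $R$ is at most $1$, and $R$ is multiplied by an independent factor of absolute value at least $1/(4d^2)$.

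\medskip\noindent\emph{Step 2: choice of $\ell$.}
We claim that for large $\ell$, for all $z\in T$ and all unit vectors $u\in T$,
\begin{equation}\label{eq:approx}
\mu\{t:\ip ut\ge\|z\|+1\}\ge G(\max_iz_i)-\zeta/2 .
\end{equation}
Let $\Lambda=\sum_k\law(W^k)$. Choose $c\in(0,1/(2d)]$ such that $\Lambda\{|\ip u\cdot|<c\}\le\zeta/4$ for all unit vectors $u\in T$. Then
\[
a\Lambda\{\ip u\cdot\ge c\}+b\Lambda\{\ip u\cdot\le-c\}\ge(a-b)+b(d-\zeta/4)\ge1-\zeta/4 .
\]
Since $A,B\ge1/(2d)$, the left-hand side of \eqref{eq:approx} is at least
\[
\PP\big(R\ge2d(\|z\|+1)/c\big)-\zeta/4 .
\]
Since $AB\le1$, $R\ge1$ and $\max_iz_i\ge\|z\|/d$, we also have
\[
G(\max_iz_i)\le\PP\big(R\ge(\|z\|+1)/(2d)\big).
\]
The two probabilities differ by at most $\log(4d^2/c)/\ell$. Fix $\ell$ so that this is at most $\zeta/4$. The claim follows.

\medskip\noindent\emph{Step 3: embedding in the orthant.}
Let $J:T\to T$ be the linear bijection with $(Jt)_i-(Jt)_{i+1}=t_i$. For $0<\eta\le1$, let $E(t)$ be the vector with coordinates $\exp(\eta(Jt)_j)$, so that $E(t)_i/E(t)_{i+1}=e^{\eta t_i}$. The map $\theta\circ E$ is a diffeomorphism from $T$ onto $\Sp_+$. Let $\sigma^+$, $\sigma^-$ and $\sigma$ be the images of $\mu^+$, $\mu^-$ and $\mu$.

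Let $x=E(z)$ and $y=E(t)$, with $z\in2K$ and $t\in K$. There is a constant $C$, depending only on $d$ and $\ell$, such that
\[
\Big|\frac{y_k}{y_{i+1}}-\frac{x_k}{x_{i+1}}\Big|\le C\eta,\qquad
\Big|\frac{y_i}{y_{i+1}}-\frac{x_i}{x_{i+1}}\Big|\ge\frac\eta C\,|t_i-z_i|.
\]
So $y\in H_i(x,0)\setminus H_i(x,v)$ implies $0\le t_i-z_i\le C^2\|v\|_1$. With $L=4d^3C^2$, which does not depend on $\eta$, we obtain
\begin{equation}\label{eq:lip}
\sigma(H_i(x,v))\ge\sigma(H_i(x,0))-L\|v\|_1 .
\end{equation}
Fix $\omega$ in Lemma~\ref{lem:force} so small that $\zeta/(2d\omega)\ge L$, and put $\chi=\zeta\chi_0$.

Next, let $u\in\Sp$ be orthogonal to $x$. Uniformly in $u$, $z$ and $t$, as $\eta\to0$,
\[
\ip u\one=O(\eta),\qquad\ip uy=\ip u{y-x}=\eta\ip u{J(t-z)}+O(\eta^2).
\]
For small $\eta$, the linear form $\ip u{J\,\cdot}$ on $T$ therefore equals $c'\ip{u'}{\cdot}$, where $u'\in T$ is a unit vector and $c'>0$ is bounded away from $0$. Consequently, for small $\eta$, the inequality $\ip{u'}t\ge\|z\|+1$ implies $y\in H_u$. By \eqref{eq:approx},
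\begin{equation}\label{eq:glob}
\sigma(H_u)\ge G(\max_iz_i)-\zeta/2 .
\end{equation}
Fix $\eta$ small enough for this to hold and for $E(2K)$ to be contained in $\mathcal V$.

\medskip\noindent\emph{Step 4: the depth near the diagonal.}
Let $\Gamma=\chi+\sigma$, and define
\[
F(s)=\zeta\Big(\frac{11}2-\frac{e^{\eta s}-1}{2\omega}\Big)+G(s),\qquad0\le s\le2e^\ell .
\]
This function is strictly decreasing and does not depend on $b$. Let $x=E(z)$ with $z\in2K$, and let $s=\max_iz_i\ge0$. By Lemma~\ref{lem:force}(a) and \eqref{eq:marg}, the mass $\Gamma(H_i(x,0))$ equals $F(z_i)$ if $z_i\ge0$, and is at least $F(0)$ otherwise. Hence $\min_i\Gamma(H_i(x,0))=F(s)$.

Consider any $u\in\Sp$ orthogonal to $x$. In the first alternative of Lemma~\ref{lem:force}(b), inequality \eqref{eq:glob} gives
\[
\Gamma(H_u)\ge6\zeta+G(s)-\zeta/2\ge F(s).
\]
In the second, \eqref{eq:lip} and the choice of $\omega$ give $\Gamma(H_u)\ge\Gamma(H_i(x,0))\ge F(s)$. We conclude that
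\begin{equation}\label{eq:exact}
\aD(E(z);\Gamma)=F(\max_iz_i)\qquad\text{for all }z\in2K .
\end{equation}

\medskip\noindent\emph{Step 5: the depth elsewhere.}
Let $x=E(z)$ with $z\notin2K$. For some $i$, the point $x$ lies in the halfspace $\{y_i\ge\exp(2\eta e^\ell)\,y_{i+1}\}$, whose $\Gamma$-mass is $F(2e^\ell)$. By \eqref{eq:exact}, every halfspace that meets $E(K)$ has mass at least $F(e^\ell)>F(2e^\ell)$. The depth at $x$ is thus an infimum over halfspaces that miss $E(K)$. On these halfspaces $\Gamma$ coincides with $\chi$, so the depth does not depend on $b$.

Finally, a direction outside $\Sp_+$ lies in a halfspace $\{y_j\le0\}$ and has depth $0$. Thus $(\chi,\sigma^+,\sigma^-)$ is a $d$-triple. Its largest depth is $F(0)$, which is attained only at $z=0$. \qed

\subsection{Proofs of Results from Section~\ref{sec:rv}}

\subsubsection{Proof of Theorem~\ref{thm:rv}}

\noindent\textbf{Proof of (i).}
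Apply Proposition~\ref{prop:mass} to $\Phi_t=b(t)P_{\theta,t}$ and let $t\to\infty$, using the Lipschitz continuity of the $\delta_j$. We have $\delta_1(g)>0$ because $g\not\equiv0$, and $\log b(t)/\log t\to\alpha$ by regular variation. The bounds on the ratio follow as in the proof of Theorem~\ref{thm:compare}(i).

\medskip\noindent\textbf{Proof of (ii).}
Identify the open half-circle with $\R$. A measure on it with mass $M$ and distribution function $F$ has depth $D(y)=\min\{F(y),M-F(y-)\}$. Proposition~\ref{prop:mass} gives $M=\delta_1(D)+\delta_2(D)$. Moreover,
\[
F(x)=\frac M2+\min\Big\{\frac M2,\ \sup_{y\le x}D(y)\Big\}-\min\Big\{\frac M2,\ \sup_{y>x}D(y)\Big\}.
\]
Indeed, the first supremum equals $F(x)$ when $F(x)\le M/2$, the second equals $M-F(x)$ when $F(x)\ge M/2$, and the larger of the two is always at least $M/2$.

So $F$ is a Lipschitz function of $D$ for the uniform norm. By \eqref{eq:rvdepth}, the distribution functions of the measures $\Phi_t$ converge uniformly. Hence $\Phi_t$ converges weakly to a measure of mass $\delta_1(g)+\delta_2(g)>0$, and $P$ is regularly varying.

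\medskip\noindent\textbf{Proof of (iii).}
We let the distribution oscillate between two regimes that the depth cannot separate, as is done for halfspace probabilities in \cite{HL}. Take $N=d+1$ and $\varepsilon=0$ in the first case, and $N=d$ in the second. Let $t_0=N^{1/\alpha}$.

On $[t_0,\infty)$, let $d\rho/d\lambda$ equal $N/2$ on the intervals $[(2n)!\,t_0,(2n+1)!\,t_0)$, $n\ge1$, and $1$ elsewhere. This part of $\rho$ has mass between $1/N$ and $1/2$. On $[1,t_0)$, let $d\rho/d\lambda$ be the constant that makes $\rho$ a distribution. This constant lies between $N/(2(N-1))$ and $1$, so $\rho\in\mathcal R_N(\lambda)$.

Let $P=Q^\rho$ be given by Lemma~\ref{lem:triple}, with the triple from the proof of Theorem~\ref{thm:sym} in the first case and that of Proposition~\ref{prop:triple} in the second. Then $P$ has the same polar depth as the product distribution $Q^\lambda$, and
\[
t^\alpha p_t=(1-\varepsilon)\,t^\alpha\rho[t,\infty)+\varepsilon\qquad\text{for }t\ge1 .
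\]
The quantity $t^\alpha\rho[t,\infty)$ stays in $[1,N/2]$. It tends to $N/2$ along $t=(2n)!\,t_0$ and to $1$ along $t_n=(2n+1)!\,t_0$. This gives the two limits.

Along $t=t_n/2$, the same quantity tends to $2^{-\alpha}+(1-2^{-\alpha})N/2>1$. So $p_{2t}/p_t$ does not converge to $2^{-\alpha}$. Since $t^\alpha p_t$ is bounded away from $0$ and $\infty$, no other index is possible. Hence $p_t$ is not regularly varying, and neither is $P$. \qed

\end{document}
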